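# A Short Proof of Convergence for Tuned Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuned random features (TRF) learn a predictor together with the spectral density of its kernel. Shilton et al. (2022) bound the Rademacher complexity of the method and conclude that it approaches the optimal risk as the numbers of samples and features grow. We give a short proof of this result by comparing the TRF regulariser with the ridge penalty. The setting is real-valued prediction with either a non-negative convex Lipschitz loss of finite risk, or the quadratic loss with bounded labels. We assume an eigenvalue condition and a hyper-parameter schedule, both implied by the original ones. For non-negative meta-kernels with unit diagonal, such as the RBF kernel, a bound on the number of features can replace the eigenvalue condition.

## 1 Introduction

Random Fourier features (Rahimi and Recht 2007) replace a translation-invariant kernel by an average over finitely many sampled frequencies. Re-weighting the frequencies changes the kernel, so the weights may be learned along with the predictor (Băzăvan, Li, and Sminchisescu 2012; Sinha and Duchi 2016). The TRF method of Shilton et al. (2022) penalises these weights by a quadratic form built from a *meta-kernel*. Its main guarantee is a Rademacher complexity bound, leading to uniform convergence and then to convergence of the learned predictor.

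The original analysis has several parts. It studies the optimal weights through their first-order conditions, and bounds the size and complexity of the hypothesis space in three supplementary theorems. It then passes to the limit using least-squares approximation of the density, an identification of two reproducing kernel Hilbert spaces, and uniform kernel approximation bounds. We know of no other proof. Our comparison is with the argument as outlined in the published paper, as we did not have access to its supplement.

In this paper we show that the optimal weights need not be studied at all. Any weight vector with a small penalty has bounded entries, which confines the predictor's coefficients to a Euclidean ball. Conversely, the all-ones weight vector shows that TRF never charges more than the ridge penalty. The rest is the usual argument for a linear model, with one short lemma for the unpenalised bias and one for approximation. We use no result of the original paper and no kernel approximation bound. The only empirical-process tool is the textbook symmetrisation and contraction inequality.

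### 1.1 Notation

The pairs $(\mathbf x_n,y_n)\in\mathbb X\times\mathbb Y$, $1\le n\le N$, are i.i.d. with law $\mathcal S$, where $\mathbb X\subset\mathbb R^d$ and $\mathbb Y$ are Borel subsets of Euclidean spaces. The empirical and actual risks are

$$\mathcal L_N(f)=\tfrac1N\textstyle\sum_n\ell(f(\mathbf x_n),y_n),\qquad \mathcal L(f)=\mathbb E\,\ell(f(\mathbf x),y).$$

We write $L_2$ for the real functions of $\mathbf x$ that are square-integrable under $\mathcal S$, and $\mathcal L^\star=\inf_{L_2}\mathcal L$. The Rademacher complexity of a class $\mathcal F$ is $\mathcal R_N(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1N\sum_n\sigma_nf(\mathbf x_n)|$, with independent uniform signs $\sigma_n$.

The Euclidean norm is $\|\cdot\|$, the conjugate transpose is $\dagger$, and $\|\mathbf u\|_{\mathbf M}^2=\mathbf u^{\mathrm T}\mathbf M\mathbf u$. Limits of random quantities are in probability, as are $o_P$ and $\mathcal O_P$. "With high probability" means with probability tending to one.

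## 2 Background: Random Fourier Features

An even density $\rho$ on $\mathbb R^d$ defines the kernel $K(\mathbf x,\mathbf x')=\int e^{i\boldsymbol\omega^{\mathrm T}(\mathbf x-\mathbf x')}\rho(\boldsymbol\omega)\,d\boldsymbol\omega$. Its real reproducing kernel Hilbert space $\mathcal H_K$ consists of the bounded functions

$$g_\eta(\mathbf x)=\operatorname{Re}\int\eta^*(\boldsymbol\omega)\,e^{i\boldsymbol\omega^{\mathrm T}\mathbf x}\rho(\boldsymbol\omega)\,d\boldsymbol\omega,\qquad \int|\eta|^2\rho<\infty \tag{1}$$

(Steinwart and Christmann 2008, Theorem 4.21).

Fix a strictly positive, even reference probability density $\hat\rho$. Draw $\hat{\boldsymbol\omega}_0,\dots,\hat{\boldsymbol\omega}_{D-1}$ i.i.d. from $\hat\rho$, independently of the data, and put

$$\hat{\mathbf z}(\mathbf x)=\big[e^{i\hat{\boldsymbol\omega}_j^{\mathrm T}\mathbf x}/\sqrt D\big]_j,\qquad f_{\mathbf w,b}(\mathbf x)=\operatorname{Re}\big(\mathbf w^\dagger\hat{\mathbf z}(\mathbf x)\big)+b$$

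for $\mathbf w\in\mathbb C^D$ and $b\in\mathbb R$. Let $\mathcal V_D$ be the space of these functions and $\mathcal L_D^\star=\inf_{\mathcal V_D}\mathcal L$.

Since $\|\hat{\mathbf z}(\mathbf x)\|=1$, we have $|f_{\mathbf w,b}-b|\le\|\mathbf w\|$ everywhere. For fixed frequencies, the Cauchy–Schwarz inequality also gives

$$\mathcal R_N(\{f_{\mathbf w,0}:\|\mathbf w\|\le B\})\le\tfrac BN\Big(\mathbb E\big\|\textstyle\sum_n\sigma_n\hat{\mathbf z}(\mathbf x_n)\big\|^2\Big)^{1/2}=B/\sqrt N. \tag{2}$$

We use symmetrisation and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), applied to $\ell(\cdot,y)-\ell(0,y)$, in the following form. Suppose the functions in a fixed class $\mathcal F\subset\mathcal V_D$ take values in $[-M,M]$, and every $\ell(\cdot,y)$ is $L'$-Lipschitz on that interval. Then

$$\mathbb E\sup_{\mathcal F}|\mathcal L_N-\mathcal L|\le4L'\,\mathcal R_N(\mathcal F)+\mathbb E|\mathcal L_N(0)-\mathcal L(0)|. \tag{3}$$

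### 2.1 Related Analyses

Bounding a norm of the predictor through a constraint on the kernel weights is familiar from multiple kernel learning (Cortes, Mohri, and Rostamizadeh 2010). Quadratic penalties on the weights appear in Cortes, Mohri, and Rostamizadeh (2009) and Hinrichs et al. (2012). Maurer and Pontil (2012) treat a general family of regularisers defined by an infimum. The bound (2) is standard (Bartlett and Mendelson 2002).

Our Monte-Carlo comparison function is that of Rahimi and Recht (2008), based on a sampling argument due to Maurey. Sun, Gilbert, and Tewari (2018) combine sampling, density and complexity bounds to prove consistency for norm-constrained random ReLU features, and we follow the same plan. Lemma 4 below is a version of a known universality result (Carmeli et al. 2010; Sriperumbudur, Fukumizu, and Lanckriet 2011).

Unpenalised biases in classification are treated by Chen et al. (2004) and Steinwart (2005). The passage from convergence of risks to convergence of functions is a self-calibration argument (Steinwart and Christmann 2008, Chapter 3; see also Köhler 2024). We prove each of these ingredients in the form needed.

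## 3 Tuned Random Features

Let $\kappa$ be a real positive semi-definite meta-kernel and let $\lambda,\Lambda,\gamma>0$. Put

$$\boldsymbol\Gamma=[\kappa(\hat{\boldsymbol\omega}_j,\hat{\boldsymbol\omega}_k)]_{j,k},\qquad \mathbf H=(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1}\boldsymbol\Gamma(\boldsymbol\Gamma+\gamma D\mathbf I)^{-1},$$

and let $\Delta$ be the least eigenvalue of $\mathbf H$. The objective of Shilton et al. (2022, equations 17 and 18) is

$$\tilde Q_N(\mathbf w,b)=\mathcal L_N(f_{\mathbf w,b})+\tfrac\lambda2\tilde r(\mathbf w),\qquad 
\tilde r(\mathbf w)=\inf_{\mathbf u>\mathbf 0}\Big\{\sum_j\frac{|w_j|^2}{u_j}+\frac\Lambda\lambda\|\mathbf u-\mathbf 1\|_{\mathbf H}^2\Big\}.$$

The trained predictor $\tilde f^\star=f_{\mathbf w^\star,b^\star}$ is given by any measurable minimiser. We allow an optimisation error $o(1)$, so the minimum need not be attained. As hypothesis space we take the whole sublevel set

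$$\mathcal W=\{f_{\mathbf w,b}:\tilde Q_N(\mathbf w,b)\le A\},\qquad A=\mathcal L(0)+1.$$

The original convergence statement is informal on three points, which we make precise as follows.

1. **The complexity bound refers to $b=0$.** A class with unrestricted bias has infinite Rademacher complexity. Our convergence results do include the unrestricted bias.
2. **Convergence to the optimum means convergence of the risk.** Optimal predictors need not be unique: for the hinge loss with fair-coin labels, every $f$ with $|f|\le1$ is optimal. When the optimum in $L_2$ is unique, we also prove convergence of the functions.
3. **Predictions are real.** The original notation permits complex outputs, although the losses used there take real arguments. Section 4.6 covers complex outputs for the quadratic loss, and shows that the claim is false for general Lipschitz losses on $\mathbb C$.

## 4 Theoretical Analysis

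We first compare $\tilde r$ with the ridge penalty. We then state the main theorem and prove it, dealing with the sample size and the number of features in turn.

### 4.1 Comparing the Regulariser with the Ridge Penalty

Call $\kappa$ *non-negative normalised* if $\kappa\ge0$ pointwise and $\kappa(\boldsymbol\omega,\boldsymbol\omega)=1$ for all $\boldsymbol\omega$. The RBF and Matérn kernels are examples. Only case (i) of the next lemma is needed for the original theorem.

**Lemma 1.** *We always have $\tilde r(\mathbf w)\le\|\mathbf w\|^2$. Conversely, let $\tilde r(\mathbf w)\le R$ and $t=\sqrt{\lambda R/\Lambda}$. Then $\|\mathbf w\|^2\le RU$, where*

*(i) $U=1+t/\sqrt\Delta$ if $\Delta>0$;*

*(ii) $U=D+(1+\gamma)Dt$ if $\kappa$ is non-negative normalised.*

*Proof.* For the first claim take $\mathbf u=\mathbf 1$. For the second, by continuity in $R$ we may assume $\tilde r(\mathbf w)<R$. Some $\mathbf u>\mathbf 0$ then has $\sum_j|w_j|^2/u_j\le R$ and $\|\mathbf u-\mathbf 1\|_{\mathbf H}\le t$. Hence $\|\mathbf w\|^2\le R\max_ju_j$.

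In case (i), $\max_ju_j\le1+\|\mathbf u-\mathbf 1\|\le1+t/\sqrt\Delta$.

In case (ii), the entries of $\boldsymbol\Gamma$ lie in $[0,1]$, so its eigenvalues $s$ lie in $[0,D]$. The corresponding eigenvalues of $\mathbf H$ are $s/(s+\gamma D)^2$, so $\|\cdot\|_{\boldsymbol\Gamma}\le(1+\gamma)D\|\cdot\|_{\mathbf H}$. Every term of $\mathbf u^{\mathrm T}\boldsymbol\Gamma\mathbf u$ is non-negative and the diagonal terms are $u_j^2$. Therefore

$$\max_ju_j\le\|\mathbf u\|_{\boldsymbol\Gamma}\le\|\mathbf 1\|_{\boldsymbol\Gamma}+\|\mathbf u-\mathbf 1\|_{\boldsymbol\Gamma}\le D+(1+\gamma)Dt.\qquad\square$$

### 4.2 Convergence and Complexity

Let $D,\lambda,\Lambda,\gamma$ depend on $N$. We use the following assumptions.

- **A1.** The loss is measurable, non-negative and convex in its first argument, with $\mathcal L(0)<\infty$. Either it is $L$-Lipschitz in that argument, or $\ell(\breve y,y)=\frac12(\breve y-y)^2$ and $\mathbb Y=[-m,m]$.
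- **A2.** For some $\epsilon>0$, both $\lambda$ and $\Lambda$ are $\mathcal O(N^{-\epsilon})$ and $\Omega(N^{\epsilon-\phi})$. Here $\phi=\frac25$ in the Lipschitz case and $\phi=\frac15$ in the quadratic case.
- **A3.** Either (i) $\lambda/\sqrt\Delta=\mathcal O_P(1)$, or (ii) $\kappa$ is non-negative normalised, $\gamma=\mathcal O(1)$ and $D=\mathcal O(1/\lambda)$.

A1 is the original assumption on the loss, since a function with a subgradient at every point is convex. We have made the usual conventions $\ell\ge0$ and $\mathcal L(0)<\infty$ explicit. A2 is weaker than the original schedule, which has $\phi=\frac1{10}$ and $\phi=\frac16$. A3(i) follows from the original assumption $\frac\lambda\Lambda\Delta^{-1/2}\to C<\infty$, because $\Lambda$ is bounded.

**Theorem 2.** *Assume A1.*

**(a) Complexity.** *Fix frequencies with $\Delta>0$ and put $e_D=\frac12\sqrt{\lambda/(\Lambda\Delta)}$. For all $R\ge0$,*

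$$\mathcal R_N(\{f_{\mathbf w,0}:\tilde r(\mathbf w)\le R\})\le\sqrt{R/N}+e_DR/\sqrt N.$$

*For every sample, an exact minimiser of $\tilde Q_N$ has $\tilde r(\mathbf w^\star)\le2\mathcal L_N(0)/\lambda$. This is at most $m^2/\lambda$ in the quadratic case. In the Lipschitz case we also have $\tilde r(\mathbf w^\star)\le(2L/\lambda+8e_DL^2/\lambda^2)^2$.*

**(b) Uniform convergence.** *Under A2 and A3, $\tilde f^\star\in\mathcal W$ with high probability and $\sup_{\mathcal W}|\mathcal L_N-\mathcal L|\to0$ as $N\to\infty$. If $D$ and the frequencies are held fixed, then $\mathcal L(\tilde f^\star)\to\mathcal L_D^\star$.*

**(c) Approximation.** *As $D\to\infty$, the $L_2$ distance from any fixed $f\in L_2$ to $\mathcal V_D$ tends to zero, and $\mathcal L_D^\star\to\mathcal L^\star$. Moreover $\mathcal L^\star=\inf_{\mathcal H_K\oplus\mathbb R}\mathcal L$ for every kernel $K$ with a strictly positive spectral density.*

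**(d) Joint limit.** *Under A2 and A3, if $N,D\to\infty$ then $\mathcal L(\tilde f^\star)\to\mathcal L^\star$ and $\tilde Q_N(\mathbf w^\star,b^\star)\to\mathcal L^\star$. In the quadratic case, $\tilde f^\star\to f^\star=\mathbb E[y\mid\mathbf x]$ in $L_2$. In the Lipschitz case, if $\mathcal L$ has a unique minimiser $f^\star$ in $L_2$, then $\tilde f^\star\to f^\star$ in $\mathcal S$-measure.*

Every translation-invariant kernel has an RKHS of bounded functions, so no choice of such a kernel gives risk below $\mathcal L^\star$. This is the sense in which TRF attains optimal kernel selection.

The original provisos bound both $\Lambda/\lambda$ and $\frac\lambda\Lambda\Delta^{-1/2}$, and hence bound $e_D$. The resulting exponents compare as follows.

| | Shilton et al. (2022) | Theorem 2 |
|---|---|---|
| Highest power of $1/\lambda$ in the bound on $\tilde r$, Lipschitz | at most 5 | 4 |
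| Highest power of $1/\lambda$ in the bound on $\tilde r$, quadratic | at most 3 | 1 |
| Permitted decay exponent $\phi$, Lipschitz | 1/10 | 2/5 |
| Permitted decay exponent $\phi$, quadratic | 1/6 | 1/5 |

*Proof of (a).* By Lemma 1(i), $\tilde r(\mathbf w)\le R$ implies

$$\|\mathbf w\|^2\le R(1+2e_D\sqrt R)\le(\sqrt R+e_DR)^2, \tag{4}$$

so the complexity bound follows from (2).

Write $r=\tilde r(\mathbf w^\star)$. Comparing the minimiser with $(\mathbf 0,0)$ gives $\frac\lambda2r\le\mathcal L_N(0)$. In the Lipschitz case, comparing it with $(\mathbf 0,b^\star)$ gives $r\le k\|\mathbf w^\star\|$, where $k=2L/\lambda$. By (4), $r\le k^2(1+2e_D\sqrt r)$, and so $\sqrt r\le k+2e_Dk^2$. $\square$

### 4.3 Convergence as $N\to\infty$

Lemma 1 controls $\mathbf w$ but not $b$. A very large bias, however, makes the predictor large everywhere, and the ordinary law of large numbers handles such predictors.

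**Lemma 3.** *Assume A1 and let $B=B_N\to\infty$. Let $\mathcal G$ be the set of bounded measurable $f$ with $\mathcal L_N(f)\le A$ such that $f\ge B$ everywhere or $f\le-B$ everywhere. Then $\sup_{\mathcal G}|\mathcal L_N-\mathcal L|\to0$, where an empty supremum is zero.*

*Proof.* By symmetry consider $f\ge B$. By convexity and non-negativity, $\ell_\infty(y)=\lim_{s\to\infty}\ell(s,y)$ exists in $[0,\infty]$.

Suppose $\mathbb E\ell_\infty=\infty$. By monotone convergence, $\mathbb E\inf_{s\ge T}\ell(s,y)>A$ for some fixed $T$. Apply the law of large numbers to this infimum. With high probability every $f\ge T$ has $\mathcal L_N(f)>A$, so none belongs to $\mathcal G$.

Suppose $\mathbb E\ell_\infty<\infty$. For almost every $y$ the convex function $\ell(\cdot,y)$ has a finite limit at $+\infty$, so it is non-increasing. Thus $\ell_\infty(y)\le\ell(f(\mathbf x),y)\le\ell(T,y)$ whenever $f\ge T$. For fixed $T$, the law of large numbers for these two bounds gives

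$$\sup_{f\ge T}|\mathcal L_N(f)-\mathcal L(f)|\le\mathcal L(T)-\mathbb E\ell_\infty+o_P(1).$$

Finally, $\mathcal L(T)\to\mathbb E\ell_\infty$ as $T\to\infty$, by dominated convergence. $\square$

*Proof of (b).* We have $\tilde Q_N(\mathbf w^\star,b^\star)\le\mathcal L_N(0)+o(1)\to A-1$, so $\tilde f^\star\in\mathcal W$ with high probability.

On $\mathcal W$ we have $\tilde r(\mathbf w)\le2A/\lambda$, so Lemma 1 applies with $t=\sqrt{2A/\Lambda}$. Under either form of A3 it gives, uniformly on $\mathcal W$,

$$\|\mathbf w\|^2=\mathcal O_P(\lambda^{-2}\Lambda^{-1/2})=\mathcal O_P\big(N^{5(\phi-\epsilon)/2}\big).$$

Set $B=N^{5\phi/4-\epsilon}$. This is $N^{1/2-\epsilon}$ in the Lipschitz case and $N^{1/4-\epsilon}$ in the quadratic case. Since A2 forces $\epsilon\le\phi/2$, we have $B\to\infty$.

With high probability $\|\mathbf w\|\le B$ throughout $\mathcal W$. On that event $|f_{\mathbf w,b}-b|\le B$, and so

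$$\mathcal W\subset\mathcal F\cup\mathcal G,\qquad\mathcal F=\{f_{\mathbf w,b}:\|\mathbf w\|\le B,\ |b|\le2B\}.$$

Lemma 3 deals with $\mathcal G$. Functions in $\mathcal F$ take values in $[-3B,3B]$, where the loss has Lipschitz constant $L'=L$ or $L'=3B+m$. Also $\mathcal R_N(\mathcal F)\le3B/\sqrt N$ by (2), as the bias adds at most $2B/\sqrt N$. Applying (3) conditionally on the frequencies,

$$\mathbb E\sup_{\mathcal F}|\mathcal L_N-\mathcal L|\le12L'B/\sqrt N+\mathbb E|\mathcal L_N(0)-\mathcal L(0)|\to0.$$

This proves uniform convergence on $\mathcal W$ and on $\mathcal F$.

Now fix $M$, and let $(\mathbf v,c)$ be any sequence, possibly random, with $\|\mathbf v\|,|c|\le M$. Then $f_{\mathbf v,c}\in\mathcal F$ for large $N$, and $\tilde r(\mathbf v)\le M^2$ by Lemma 1. Therefore

$$\begin{aligned}\mathcal L(\tilde f^\star)&\le\tilde Q_N(\mathbf w^\star,b^\star)+o_P(1)\\&\le\mathcal L_N(f_{\mathbf v,c})+\tfrac\lambda2M^2+o_P(1)=\mathcal L(f_{\mathbf v,c})+o_P(1).\end{aligned} \tag{5}$$

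For fixed frequencies, choose $f_{\mathbf v,c}$ with risk arbitrarily close to $\mathcal L_D^\star$. Since $\mathcal L(\tilde f^\star)\ge\mathcal L_D^\star$, the last claim follows. $\square$

### 4.4 Convergence as $D\to\infty$

Inequality (5) asks only for one good comparison function, which we obtain by sampling.

**Lemma 4.** *If $\rho>0$, the functions $g_\eta$ in (1) with $\eta$ bounded are dense in $L_2$.*

*Proof.* They form a linear subspace. Let $h\in L_2$ be orthogonal to it, and take the bounded continuous function $\eta(\boldsymbol\omega)=\mathbb E[h(\mathbf x)e^{i\boldsymbol\omega^{\mathrm T}\mathbf x}]$. By Fubini's theorem, $0=\mathbb E[hg_\eta]=\int|\eta|^2\rho$, so $\eta=0$. A finite signed measure is determined by its Fourier transform, so $h=0$ almost everywhere. $\square$

*Proof of (c).* The risk is continuous on $L_2$, because $\mathcal L$ is Lipschitz there in the first case of A1 and $\sqrt{2\mathcal L}$ is Lipschitz in the second. Lemma 4 thus gives $\inf_{\mathcal H_K\oplus\mathbb R}\mathcal L=\mathcal L^\star$.

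Next take $\rho=\hat\rho$ and $|\eta|\le M$, and put $\mathbf v=[\eta(\hat{\boldsymbol\omega}_j)/\sqrt D]_j$. For each $\mathbf x$, the value $f_{\mathbf v,0}(\mathbf x)$ is an average of $D$ independent variables, each bounded by $M$ and with mean $g_\eta(\mathbf x)$. Hence

$$\|\mathbf v\|\le M,\qquad\mathbb E\|f_{\mathbf v,0}-g_\eta\|_{L_2}^2\le M^2/D. \tag{6}$$

Together with Lemma 4 and the continuity of $\mathcal L$, this proves the remaining claims. $\square$

*Proof of (d).* Given $\delta>0$, use Lemma 4 with $\rho=\hat\rho$ to choose a bounded $\eta$ with $\mathcal L(g_\eta)\le\mathcal L^\star+\delta$. By (5) and (6),

$$\mathcal L^\star\le\mathcal L(\tilde f^\star)\le\tilde Q_N(\mathbf w^\star,b^\star)+o_P(1)\le\mathcal L^\star+\delta+o_P(1).$$

This proves the two limits of values. In the quadratic case, convergence in $L_2$ follows from the identity $\mathcal L(f)-\mathcal L^\star=\frac12\|f-f^\star\|_{L_2}^2$.

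In the Lipschitz case with unique minimiser $f^\star$, consider the convex function

$$C_{\mathbf x}(s)=\mathbb E[\ell(f^\star(\mathbf x)+s,y)-\ell(f^\star(\mathbf x),y)\mid\mathbf x].$$

For each $s\ne0$ we have $C_{\mathbf x}(s)>0$ for almost every $\mathbf x$. Otherwise, adding $s$ to $f^\star$ on the set where this fails would give a second minimiser. Using rational $s$ and continuity, $C_{\mathbf x}\ge0$ for almost every $\mathbf x$. By convexity, $C_{\mathbf x}(s)\ge q(\mathbf x):=\min_\pm C_{\mathbf x}(\pm\delta)>0$ whenever $|s|\ge\delta$. For $\tau>0$, Markov's inequality then gives

$$\mathcal S(|\tilde f^\star-f^\star|\ge\delta)\le\mathcal S(q<\tau)+\big(\mathcal L(\tilde f^\star)-\mathcal L^\star\big)/\tau.$$

Let $N\to\infty$ and then $\tau\to0$. $\square$

This completes the proof of Theorem 2.

### 4.5 The Original Schedules

Let $\hat\Delta_0\ge\dots\ge\hat\Delta_{D-1}$ be the eigenvalues of $\boldsymbol\Gamma$. Shilton et al. (2022, Figure 2) recommend two schedules in $D$, both with $\gamma$ bounded:

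- $\lambda=\mathcal O(D^{-(\nu+1)/2})$ when $\hat\Delta_j$ decays like $Dj^{-\nu}$, with $\nu\ge1$;
- $\lambda=\mathcal O(D^{-1/2}e^{-cD/2})$ when $\hat\Delta_j$ decays like $De^{-cj}$, with $c\ge1$.

If these decay rates hold from above and below, with $\hat\Delta_0=\mathcal O(D)$, then in both cases

$$1/\Delta\le(\hat\Delta_0+\gamma D)^2/\hat\Delta_{D-1}=\mathcal O(D^2/\hat\Delta_{D-1})=\mathcal O(\lambda^{-2}),$$

which is A3(i).

Upper bounds on the eigenvalues alone cannot imply A3(i) or the original assumption on $\Delta$, as $\kappa=0$ shows. However, both schedules give $D=\mathcal O(1/\lambda)$. For a non-negative normalised meta-kernel they therefore satisfy A3(ii) whatever the spectrum. This includes the RBF meta-kernel used in the original experiments.

### 4.6 Complex Outputs

Suppose $f=\mathbf w^\dagger\hat{\mathbf z}+b$ with $b\in\mathbb C$. The loss $\frac12|f-y|^2$ is the sum of two real quadratic losses: one for $f_{\mathbf w,\operatorname{Re}b}$ with label $y$, and one for $f_{i\mathbf w,\operatorname{Im}b}$ with label $0$. The uniform convergence argument of Section 4.3 applies to each. In Lemma 4 we may require $\eta(-\boldsymbol\omega)=\eta^*(\boldsymbol\omega)$, since the $\eta$ chosen in its proof has this symmetry. The integral in (1) is then real, and (6) holds for the complex average. Hence $\tilde f^\star\to\mathbb E[y\mid\mathbf x]$ in mean square, as before.

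For general Lipschitz losses on $\mathbb C$, convergence can fail. Let $y$ be uniform on $[0,\pi/2]$ and let $\ell(\breve y,y)=(\operatorname{Re}(e^{-iy}\breve y))_+$, which is non-negative, convex and 1-Lipschitz. Let $y_{\max}$ be the largest training label. For $s>0$, the choice $\mathbf w=\mathbf 0$, $b=ise^{iy_{\max}}$ has loss $s(\sin(y-y_{\max}))_+$. It gives $\tilde Q_N=0$, so it is an exact minimiser. Yet its risk almost surely tends to infinity with $s$, while the optimal risk is zero.

## 5 Conclusion

We have derived the complexity and convergence guarantees of TRF from a two-sided comparison between its regulariser and the ridge penalty. The optimal spectral weights play no part in the proof. Under A1–A3 the argument covers the unpenalised bias and both the iterated and joint limits, with a wider schedule than the original. For non-negative normalised meta-kernels with bounded $\gamma$ and $D=\mathcal O(1/\lambda)$, convergence requires no eigenvalue condition.
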